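\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}_{m}^{n}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\step}{\mathcal{T}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\polar}{\mathrm{polar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cqfd}{\mbox{}\hfill$\blacksquare$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{Global Resolution of Group-Sparse\\ Maximum Variance Block PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We study the global maximization of the Group-Sparse Maximum Variance (GSMV)
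criterion of Chavent and Chavent. They reduced it to the maximization of a
smooth convex function on a Stiefel manifold, for which their algorithm is only
known to approach stationary points. We show that the same algorithm, started
from a suitably scaled and thresholded Gaussian matrix, has a global guarantee
for every data matrix and every penalizing norm. With an explicit probability it
reaches at least the global maximum that corresponds to regularization
parameters larger by a fraction $\eps$ of their range. For $m$ components and
$g$ groups of bounded size, $(2g)^{O(m/\eps^2)}$ starts suffice, whatever the
rank of the data. For groups of any size $d$ we give a deterministic reduction
to $(2g)^{O(m\ln(2d/\eps)/\eps^2)}$ unpenalized quadratic problems. Under the
Exponential Time Hypothesis each of the factors $m$, $\ln d$ and $\eps^{-2}$ in
this exponent is necessary, up to a power of its logarithm. In particular,
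sparsity on large groups is harder than sparsity on single variables.
\end{abstract}
\end{titlepage}

\section*{Introduction}

The Group-Sparse Maximum Variance formulation of Principal Component Analysis
(PCA), due to Chavent and Chavent \cite{CC}, extracts $m$ loadings
$Z=[z_1\dots z_m]$ from an $n\times p$ data matrix $A$ by penalizing the optimal
projected variance \cite{CC,CC24} of the components $AZ$. Their main result
\cite[Proposition 4.1]{CC} is the equivalence of the two problems
\begin{equation}\label{i1}
\begin{array}{ll}
\text{(GSMV)} & \displaystyle \max_{\|z_j\|\le1}\ \max_{X^TX=I_m}\
 \sum_{j=1}^m\mu_j^2\big[x_j^TAz_j-\gamma_j\|z_j\|_1\big]_+^2\ ,\\[3ex]
\text{(reduced problem)} & \displaystyle \max_{X^TX=I_m}F_\gamma(X)\ ,\qquad
 F_\gamma(X)=\sum_{j=1}^m\mu_j^2\sum_{i=1}^g
 \big[\|A_i^Tx_j\|-\gamma_j\big]_+^2\ .
\end{array}
\end{equation}
Here $A=[A_1\dots A_g]$ is split into $g$ groups of at most $d$ variables and
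$\|\cdot\|_1$ is the group-$\ell^1$ norm. We write $\Phi(\gamma)$ for the common
value. The equivalence removes the non-smooth part of GSMV, but it asks for a
\emph{global} maximizer of $F_\gamma$ and gives no way of finding one. Earlier
work bearing on this question falls into three families.

The first is local. The algorithm of \cite{CC} is the generalized power method
of Journ\'ee et al.\ \cite{JNRS}, who treated the case $d=1$, and its limit
points are stationary. For $d=1$, Solari \cite{Solari} has recently proved the
convergence of a safeguarded variant, together with finite identification of the
supports and local rates under nondegeneracy conditions. These results do not
compare the value obtained with $\Phi(\gamma)$. The experiments of
\cite{RJAT,GWS} show that methods of this type are very sensitive to their
starting point, and \cite{RJAT} recommends multiple starts on empirical grounds.

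The second family is statistical. Thresholded iterations are analyzed there
under a model for the data, such as the spiked covariance model in \cite{Ma}.

The third family gives global guarantees for a different problem, where the
number of nonzero entries is prescribed. The algorithms of \cite{DelPia,APKD}
are exponential in the rank of $A$; see \cite{DPZ} for recent work on
overlapping supports. Additive approximations follow by replacing $A$ with a
truncated singular value decomposition \cite{BMPVW} or with a random projection
\cite{ALSV,APKD}. For instance, with standardized variables and a fixed number
of disjoint supports of size $k$, an error $\eta k$ is obtained in \cite{APKD}
in polynomial time of degree $O(\eta^{-2}\ln(1/\eta))$.

For GSMV on arbitrary data we know of no method that was proved to come close to
the global maximum, apart from exhaustive search. We give such methods here. The
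useful range of the $\gamma_j$ is $[0,\gmax]$, where $\gmax=\max_i\|A_i\|_2$,
and in practice it is explored on a grid. So we call $X$ an
\emph{$\eps$-global solution} if
\begin{equation}\label{i2}
F_\gamma(X)\ \ge\ \Phi(\gamma_1+\eps\gmax,\dots,\gamma_m+\eps\gmax)\ .
\end{equation}
Our results are the following.
\begin{itemize}
\item Changing only the initialization of the algorithm of \cite{CC} makes it
return an $\eps$-global solution with probability at least
$2^{-m}(2g\,e^{d/2})^{-8m/\eps^2}$. An analogous bound holds when the
group-$\ell^1$ norm is replaced by any norm (Theorem~\ref{thm:main} and
Proposition~\ref{pro:group}).
\item With another scaling of the start, and for any norm, the algorithm comes
within $\eta\|A\|_F^2$ of $\Phi(\gamma)$ with a probability bounded below in
terms of $\eta$ and $\mu_1+\dots+\mu_m$ alone (Theorem~\ref{thm:main}).
\item For fixed $m$ and $\eps$, an $\eps$-global solution can be computed
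deterministically, in polynomial time for groups of bounded size and in
quasi-polynomial time for all groups (Theorem~\ref{thm:large}).
\item Under the Exponential Time Hypothesis, the dependence of the exponent on
each of $m$, $d$ and $\eps$ is nearly optimal (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:form} sets up GSMV for a general norm, and
Section~\ref{sec:gauss} analyzes the Gaussian starts. Large groups are treated
in Section~\ref{sec:large}. Section~\ref{sec:path} converts \eqref{i2} into a
relative error for most values of the sparsity parameter, and
Section~\ref{sec:lower} gives the lower bounds. The longer proofs are collected
in the Appendix.

\section{The GSMV formulation for an arbitrary norm}\label{sec:form}

Let $A\ne0$ be an $n\times p$ matrix and let $m\le n$. We fix weights $\mu_j>0$
and regularization parameters $\gamma_j\ge0$. For a scalar $\delta$, the vector
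with entries $\gamma_j+\delta$ is written $\gamma+\delta$. The Euclidean,
spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$.
The Stiefel manifold is $\St=\{X\in\R^{n\times m}:X^TX=I_m\}$, and $\polar(G)$
denotes any maximizer of $\tr(G^TX)$ over $\St$. A singular value decomposition
provides one, whatever the rank of $G$.

Let $\Omega$ be a norm on $\R^p$, let $\Omega^*$ be its dual norm, and let
$C=\{\zeta:\Omega^*(\zeta)\le1\}$. The GSMV problem associated with $\Omega$ is
\begin{equation}\label{gsmv}
\Phi(\gamma)=\max_{\|z_j\|\le1}\var_\mu^\gamma(AZ)\ ,\qquad
\var_\mu^\gamma(AZ)=\max_{X\in\St}\sum_{j=1}^m\mu_j^2
\big[x_j^TAz_j-\gamma_j\Omega(z_j)\big]_+^2\ .
\end{equation}
For $a\ge0$, the \emph{thresholding operator} $S_a$ subtracts from a vector its
Euclidean projection on $aC$. Thus $\|S_a(\zeta)\|$ is the distance from $\zeta$
to $aC$. We put
\begin{equation}\label{F}
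F_\gamma(W)=\sum_{j=1}^m\mu_j^2\|S_{\gamma_j}(A^Tw_j)\|^2
\quad\text{for all }W\in\R^{n\times m}\ ,\qquad
\gmax=\max_{\|x\|=1}\Omega^*(A^Tx)\ .
\end{equation}
For the group-$\ell^1$ norm, which is the sum of the Euclidean norms of the $g$
blocks of a vector, one has $\Omega^*(\zeta)=\max_i\|\zeta_i\|$. The operator
$S_a$ then shortens each block to length $[\|\zeta_i\|-a]_+$, and \eqref{F}
agrees with the Introduction.

\begin{Proposition}\label{pro:red}
For $X\in\St$, let $Z(X)$ be made of the vectors $S_{\gamma_j}(A^Tx_j)$,
normalized when they are not zero. Then
\[
\var_\mu^\gamma(AZ(X))\ge F_\gamma(X)\qquad\text{and}\qquad
\Phi(\gamma)=\max_{X\in\St}F_\gamma(X)\ .
\]
Moreover $\Phi(\gamma)>0$ if and only if $\min_j\gamma_j<\gmax$.
\end{Proposition}
The proof is in Section~\ref{app:red}. For the group-$\ell^1$ norm this is the
reduction of \cite{CC}. Its extension to other norms is a standard use of
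Moreau's decomposition; see \cite{AGT} for one component. The proposition shows
that every lower bound on $F_\gamma(X)$ is inherited by the loadings $Z(X)$, so
we work with $X$ from now on.

\begin{Definition}
Let $0<\eps\le1$. A matrix $X\in\St$ is an \emph{$\eps$-global solution} of GSMV
if $F_\gamma(X)\ge\Phi(\gamma+\eps\gmax)$.
\end{Definition}

\section{Global resolution by Gaussian starts}\label{sec:gauss}

One iteration of the block algorithm of \cite{JNRS,CC} is the map
\begin{equation}\label{step}
\step_\gamma(W)=\polar\big(A\,[\mu_1^2t_1\ \dots\ \mu_m^2t_m]\big)\ ,\qquad
t_j=S_{\gamma_j}(A^Tw_j)\ .
\end{equation}
It makes sense for every $W\in\R^{n\times m}$, and we shall use it far away from
$\St$.

\subsection{The usual initializations}

The usual starting points can miss \eqref{i2} by an unbounded factor. Take
$m=d=\mu_1=1$, $\gamma=1/2$, and $p=17k$ unit columns. The first $k$ columns are
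equal. The other $16k$ are orthogonal to them and have mutual scalar products
$1/16$. Then $\Phi(\gamma+\eps)\ge k(1/2-\eps)^2$ for $\eps<1/2$.

The largest eigenvalue $k+15/16$ of $A^TA$ comes from the second set of columns.
Hence the first left singular vector, used as starting point in \cite{CC}, has
squared scalar product less than $1/8$ with every column, and $F_\gamma$
vanishes around it. The same happens at a uniformly random unit vector, except
with probability at most $2pe^{-n/8}$. Finally, each column of the second set is
a fixed point of $\step_\gamma$, with value $1/4$.

\subsection{Algorithm}

We draw a Gaussian matrix, leave it \emph{unnormalized}, and threshold it once
at a slightly higher level.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{GSMV block algorithm with Gaussian start}\\[1ex]
\begin{tabular}{lcl}
\textbf{input} &:& a margin $\delta\ge0$ and scales $s_1,\dots,s_m>0$\\
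\textbf{draw} &:& $W$ with independent columns $w_j\sim\mathcal N(0,s_j^2I_n)$\\
\textbf{start} &:& $X_0\longleftarrow\step_{\gamma+\delta}(W)$\\
\textbf{iterate} &:& $X_{k+1}\longleftarrow\step_\gamma(X_k)$, any number of times\\
\textbf{output} &:& the last iterate $X_k$ and the loadings $Z(X_k)$
\end{tabular}
\end{minipage}
\medskip

The analysis rests on one deterministic inequality.

\begin{Lemma}[Comparison inequality]\label{lem:comp}
For all $W\in\R^{n\times m}$, $X\in\St$ and $\delta\ge0$,
\begin{equation}\label{comp}
F_\gamma\big(\step_{\gamma+\delta}(W)\big)\ \ge\
F_{\gamma+2\delta}(X)-F_\delta(W-X)\ ,
\end{equation}
where $F_\delta$ is the function \eqref{F} with all parameters equal to $\delta$.
\end{Lemma}
The proof is in Section~\ref{app:red}. For $W=X$ and $\delta=0$ one recovers the
known fact that the iterations never decrease $F_\gamma$. The point of
\eqref{comp} is that $W$ need not be close to $X$ in the Euclidean sense. The
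last term vanishes as soon as $\Omega^*(A^T(w_j-x_j))\le\delta$ for all $j$.

\subsection{Probability of success}

\begin{Theorem}\label{thm:main}
Let $A$, $\Omega$, $\mu$ and $\gamma$ be arbitrary.
\begin{enumerate}
\item Let $\omega>0$ satisfy $\Prob\{\Omega^*(A^T\xi)\le\omega\gmax\}\ge1/2$ for
$\xi\sim\mathcal N(0,I_n)$. Choose $\delta=\eps\gmax/2$ and
$s_j=\eps/(2\omega)$. Then
\begin{equation}\label{main1}
\Prob\big\{\text{all the }X_k\text{ are $\eps$-global solutions}\big\}
\ \ge\ 2^{-m}\exp(-2m\omega^2/\eps^2)\ .
\end{equation}
\item Let $\eta>0$ and $\bar\mu=\mu_1+\dots+\mu_m$. Choose $\delta=0$ and
$s_j^2=\eta/(2\bar\mu\mu_j)$. Then
\begin{equation}\label{main2}
\Prob\big\{F_\gamma(X_k)\ge\Phi(\gamma)-\eta\|A\|_F^2\text{ for all }k\big\}
\ \ge\ \tfrac12\exp(-\bar\mu^2/\eta)\ .
\end{equation}
\end{enumerate}
\end{Theorem}
\noindent\textbf{Proof:}
We use the classical Gaussian shift inequality, familiar from the proof of the
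dual Sudakov inequality \cite[Section 3.3]{LT}. Let $f$ be the density of $W$,
let $\mathcal K=-\mathcal K$ be a Borel set of matrices, and let $X\in\St$.
Expanding $f(X+E)$ and averaging over $E$ and $-E$ gives
\begin{equation}\label{shift}
\begin{split}
\Prob\{W-X\in\mathcal K\}
&=e^{-\sum_j1/(2s_j^2)}\int_{\mathcal K}
\cosh\Big(\sum_j\frac{x_j^Te_j}{s_j^2}\Big)f(E)\,dE\\
&\ge e^{-\sum_j1/(2s_j^2)}\ \Prob\{W\in\mathcal K\}\ .
\end{split}
\end{equation}
Take for $X$ a maximizer of $F_{\gamma+2\delta}$, and let
$\mathcal K=\{E:F_\delta(E)\le R\}$. When $W-X\in\mathcal K$,
Lemma~\ref{lem:comp} gives
$F_\gamma(X_k)\ge F_\gamma(X_0)\ge\Phi(\gamma+2\delta)-R$ for all $k$.

In case 1 we take $R=0$. The $m$ independent events
$\Omega^*(A^Tw_j)\le\delta$ each have probability at least $1/2$, so
$\Prob\{W\in\mathcal K\}\ge2^{-m}$. Also
$\sum_j1/(2s_j^2)=2m\omega^2/\eps^2$.

In case 2 we take $R=\eta\|A\|_F^2$. The mean of $F_0(W)$ is
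$\|A\|_F^2\sum_j\mu_j^2s_j^2=R/2$, so $\Prob\{W\in\mathcal K\}\ge1/2$ by Markov's
inequality. Also $\sum_j1/(2s_j^2)=\bar\mu^2/\eta$.
\cqfd

\medskip
If one start succeeds with probability at least $P_0$, the best of
$\lceil P_0^{-1}\ln(1/\beta)\rceil$ independent starts fails with probability at
most $\beta$. In \eqref{main2} this number depends neither on the dimensions,
nor on the data, nor on the penalty. For the weights $\mu_j=1/j$ used in
\cite{CC} one has $\bar\mu\le1+\ln m$. Furthermore, the limit points of the
algorithm are stationary \cite{JNRS}. So if $F_\gamma$ has no stationary value
in $[\Phi(\gamma)-\eta\|A\|_F^2,\Phi(\gamma))$, the limit points of a successful
run are exact global maximizers.

\subsection{Application to the group norm}

\begin{Proposition}\label{pro:group}
For the group-$\ell^1$ norm with $g$ groups of size at most $d$, one may take
$\omega=\sqrt d+\sqrt{2\ln(2g)}$ in part 1 of Theorem~\ref{thm:main}. Each of the
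following two events then has probability at least
\begin{equation}\label{P0}
P_0=2^{-m}\big(2g\,e^{d/2}\big)^{-8m/\eps^2}\ :
\end{equation}
\begin{enumerate}
\item all the iterates are $\eps$-global solutions;
\item all the iterates satisfy
$F_\gamma(X_k)\ge\Phi(\gamma)-\eps^2\gmax^2\sum_j\mu_j^2g_j$. Here $X^*$ is any
fixed global maximizer of $F_\gamma$, and $g_j$ is the number of nonzero groups
in the $j$-th column of $Z(X^*)$.
\end{enumerate}
\end{Proposition}
The proof is in Section~\ref{app:group}. One start costs $O(npm)$ operations and
one polar decomposition. Hence, for fixed $m$ and $\eps$, an $\eps$-global
solution is found in polynomial time as long as $d=O(\ln(2g))$. This covers the
scalar case of \cite{JNRS}, and mixed data whose categorical variables have few
levels.

In the second event the parameters are not shifted, and the error is quadratic
in $\eps$. For standardized scalar variables, an error $\eta$ per selected
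variable therefore costs $(2p)^{O(m/\eta)}$ starts. This exponent is linear in
$1/\eta$, whereas that of \cite{APKD} for the cardinality-constrained problem is
of order $\eta^{-2}\ln(1/\eta)$.

\section{A deterministic resolution for groups of any size}\label{sec:large}

From now on $\Omega$ is the group-$\ell^1$ norm. The bound \eqref{P0} is
exponential in $d$, because a Gaussian start has to guess the vectors
$A_i^Tx_j$. It is in fact enough to guess their lengths, and there are far fewer
possibilities for these. We scale $A$ and $\gamma$ so that $\gmax=1$.

\begin{Lemma}[List of group correlations]\label{lem:list}
Let $0<\delta\le1$ and $K=\delta^{-2}\big(1+\ln(1+d\delta^{-2})\big)$. One can
enumerate a list $\mathcal L\subset[0,1]^g$ from at most $(2g+1)^K$ candidates,
in polynomial time per candidate, with the following property. For every unit
$x\in\R^n$ there is $\alpha\in\mathcal L$ such that
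\[
\big|\,\alpha_i-\|A_i^Tx\|\,\big|\le2\delta\ ,\qquad i=1\dots g\ .
\]
\end{Lemma}
The proof, in Section~\ref{app:large}, uses matrix multiplicative weights
\cite{AK} in the way they are used to describe a quantum state by a few
measurements \cite{ACHKN}. Related nets serve to estimate operator norms in
\cite{BH}.

Let $\delta=\eps/5$. Given $\alpha^1,\dots,\alpha^m\in\mathcal L$, we put
$l_{ij}=\alpha_i^j-2\delta$ and define
\begin{equation}\label{Q}
\pi_{ij}=\begin{cases}1-\gamma_j/l_{ij}&\text{if }l_{ij}>\gamma_j+\delta\ ,\\
0&\text{otherwise,}\end{cases}
\qquad
Q(X)=\sum_{j=1}^m\mu_j^2\sum_{i=1}^g\pi_{ij}\|A_i^Tx_j\|^2\ .
\end{equation}
Maximizing $Q$ over $\St$ is a block PCA with weighted groups and no penalty.
For $m=1$ it is an eigenvector computation.

\begin{Theorem}\label{thm:large}
There are at most
\begin{equation}\label{count}
(2g+1)^{mK}=(2g)^{O(m\ln(2d/\eps)/\eps^2)}
\end{equation}
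forms \eqref{Q}. For at least one of them, every $X\in\St$ with
$Q(X)\ge(1-\delta)\max_{\St}Q$ is an $\eps$-global solution of GSMV.
Consequently, for each fixed $m$, an $\eps$-global solution can be computed
deterministically in time \eqref{count} multiplied by a polynomial in the size
of the data and in $1/\eps$.
\end{Theorem}
The proof is in Section~\ref{app:large}. The degree of the last polynomial
depends on $m$ only. In our running times, spectral decompositions and
elementary functions are counted as exact operations of polynomial cost.

\section{Relative error along the regularization path}\label{sec:path}

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A$, and assume that
$m\le\rank A$ and $\mu_1=\max_j\mu_j$. The rule proposed in \cite{CC} is
$\gamma_j=\lambda\gmax\sigma_j/\sigma_1$, with a single parameter
$\lambda\in[0,1]$. Along this path an $\eps$-global solution is nearly optimal
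in the ordinary sense, for most $\lambda$.

\begin{Proposition}
Let $0<\beta\le1/2$, $h=\beta^2/\ln(4mg/\beta^2)$ and
$\eps=h\sigma_m/\sigma_1$. For all $\lambda\in[0,1]$ outside a set of measure at
most $2\beta$, every $\eps$-global solution satisfies
$F_\gamma(X)\ge(1-\beta)\Phi(\gamma)$.
\end{Proposition}
\noindent\textbf{Proof:}
Let $\varphi(\lambda)$ be the value of $\Phi$ on the path. It is nonincreasing,
and an $\eps$-global solution at $\lambda$ has value at least
$\varphi(\lambda+h)$. Clearly $\varphi(0)\le mg\mu_1^2\gmax^2$, and the first
component alone gives $\varphi(1-\beta/2)\ge\mu_1^2\gmax^2\beta^2/4$. As
$h\le\beta/2$,
\[
\int_0^{1-\beta}\ln\frac{\varphi(\lambda)}{\varphi(\lambda+h)}\,d\lambda
=\int_0^h\ln\frac{\varphi(\lambda)}{\varphi(\lambda+1-\beta)}\,d\lambda
\le h\ln\frac{4mg}{\beta^2}=\beta^2\ .
\]
So the first integrand exceeds $\beta$ on a set of measure at most $\beta$. On
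the rest of $[0,1-\beta]$ one has
$\varphi(\lambda+h)\ge e^{-\beta}\varphi(\lambda)\ge(1-\beta)\varphi(\lambda)$.
\cqfd

\medskip
For fixed $m$ and $\beta$ and bounded $\sigma_1/\sigma_m$,
Theorem~\ref{thm:large} reaches this accuracy in quasi-polynomial time.

\section{Optimality of the exponents}\label{sec:lower}

The Exponential Time Hypothesis (ETH) asserts that, for some $a>0$, 3-SAT with
$\nu$ variables cannot be solved in time $O(2^{a\nu})$. We denote by $L$ the bit
length of an instance of GSMV with rational data.

\begin{Theorem}\label{thm:lower}
Assume ETH. There are constants $\eps_0>0$ and $c>0$ such that no algorithm
computes an $\eps$-global solution
\begin{enumerate}
\item in time $L^{m/\ln^cm}$ for all large $m$, even if $d=1$ and $\eps=\eps_0$;
\item in time $L^{\ln d/(\ln\ln d)^c}$ for all large $d$, even if $m=1$ and
$\eps=\eps_0$;
\item in time $L^{\eps^{-2}/\ln^c(1/\eps)}$ for all small $\eps$, even if $m=1$
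and $d=O(\eps^{-2})$.
\end{enumerate}
This holds already for centered data, weights $\mu_j=1$ and equal parameters
$\gamma_j$.
\end{Theorem}
The proof is in Section~\ref{app:lower}. It proceeds by reductions from 3-SAT,
so it applies to randomized algorithms if ETH is assumed for them.

Part 1 shows that the factor $m$ in \eqref{P0} is nearly optimal. Part 2 shows
that the quasi-polynomial time of Theorem~\ref{thm:large} cannot be made
polynomial. Thus passing from single variables to large groups changes the
complexity of the problem, although it leaves the reduction and the local
algorithm almost unchanged. Part 3 shows in particular that the tolerance $\eps$
cannot be dispensed with.

\section{Conclusion}

The reduced problem of \cite{CC} can be solved globally, up to a prescribed
tolerance on the regularization parameters, with no assumption on the data. For
small groups, and for any norm with moderate $\omega$, it suffices to restart
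the existing block algorithm from scaled Gaussian matrices. For large groups, a
quasi-polynomial list of weighted PCA problems does the job, and under ETH no
polynomial method exists.

These are worst-case results. The constants are large, and we make no claim
about the number of starts needed on real data. The three factors of the
exponent are proved necessary one at a time, not jointly. The lower bound in
$\eps$ uses groups of growing size, so the best dependence on $\eps$ for scalar
variables is not settled here.

\section{Appendix}

\subsection{Results used from the literature}\label{app:known}

\noindent\textbf{Gaussian concentration} \cite{LT}. If $f$ is $1$-Lipschitz and
$\xi\sim\mathcal N(0,I_n)$, then
$\Prob\{f(\xi)>\mathbb Ef(\xi)+r\}\le e^{-r^2/2}$ for $r\ge0$.

\smallskip
\noindent\textbf{Golden--Thompson inequality.} For symmetric matrices,
$\tr e^{H+H'}\le\tr(e^He^{H'})$.

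\smallskip
\noindent\textbf{Motzkin--Straus inequality} \cite{MS}. If a graph has adjacency
matrix $\Gamma$ and independence number $\alpha$, then
$t^T(I+\Gamma)t\ge(\sum_vt_v)^2/\alpha$ for every vector $t\ge0$.

\smallskip
\noindent\textbf{Few quadratic constraints} (Bienstock
\cite[Theorem 1.3]{Bienstock}, based on \cite{Barvinok}). Consider the
maximization of a rational quadratic function under a fixed number of feasible
rational quadratic inequalities, one of which is strictly convex. In time
polynomial in the bit length and in $\ln(1/\eta)$, one can compute a point that
violates each constraint by at most $\eta$ and whose value is at least the
maximum minus $\eta$.

\smallskip
\noindent\textbf{Gap problems.} Under ETH there are constants $\kappa\in(0,1)$,
$c_0$ and $\Delta$ for which each of the following tasks cannot be carried out
within the stated time for all large $m$ or $\nu$.
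\begin{itemize}
\item[(H1)] We are given $m$ constraints, each on two variables, over an
alphabet of size $q\ge2$. Each variable occurs in at most $\Delta$ constraints.
Distinguish, in time $q^{m/\ln^{c_0}m}$, the satisfiable systems from those in
which every assignment violates at least $\kappa m$ constraints.
\item[(H2)] Distinguish, in time $2^{\nu/\ln^{c_0}\nu}$, the satisfiable 3-CNF
formulas with $\nu$ clauses from those in which every assignment violates at
least $\kappa\nu$ clauses.
\item[(H3)] Approximate within a factor $1-\kappa$, in time
$2^{\nu/\ln^{c_0}\nu}$, the independence number of a graph with $\nu$ vertices
and degrees at most $3$.
\end{itemize}
Statement (H1) is the theorem of Bafna, Karthik and Minzer \cite{BKM} on systems
with linearly many constraints, followed by the usual degree reduction with
expanders \cite{PY,Dinur}. Statement (H2) combines the sparsification lemma
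\cite{IPZ} with the quasi-linear PCP theorem \cite{Dinur}. Statement (H3)
follows from (H2) by the linear-size reductions of \cite{PY,AlimontiKann}.

\subsection{Proof of Proposition \ref{pro:red} and Lemma \ref{lem:comp}}
\label{app:red}

Let $t=S_a(\zeta)$. The projection $u=\zeta-t$ maximizes
$\langle\cdot,t\rangle$ over $aC$, so that
\begin{equation}\label{proj}
u\in aC\ ,\qquad\langle u,t\rangle=a\Omega(t)\ .
\end{equation}
Since $\langle u,z\rangle\le a\Omega(z)$ for every $z$, we get
\begin{equation}\label{lin}
\langle\zeta,z\rangle-a\Omega(z)\le\langle t,z\rangle\ ,
\quad\text{with equality when $z$ is a nonnegative multiple of $t$.}
\end{equation}
The maximum of the left-hand side over $\|z\|\le1$ is therefore $\|t\|$. It is
attained at $t/\|t\|$, or at $0$ if $t=0$. Applying this to $\zeta=A^Tx_j$ and
exchanging the two maxima in \eqref{gsmv} proves the two formulas of
Proposition~\ref{pro:red}. Finally, $F_\gamma(X)>0$ if and only if
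$\Omega^*(A^Tx_j)>\gamma_j$ for some $j$, and every unit vector is the $j$-th
column of some $X\in\St$. This proves the proposition.

We turn to the lemma. Put
\[
\psi_a(\zeta,z)=2\langle\zeta,z\rangle-2a\Omega(z)-\|z\|^2\ .
\]
By \eqref{lin}, $\psi_a(\zeta,z)\le\|S_a(\zeta)\|^2$ for all $z$. Let
$t_1,\dots,t_m$ be any vectors, and let
$X^+=\polar(A[\mu_1^2t_1\dots\mu_m^2t_m])$. As $X^+$ maximizes
$\sum_j\mu_j^2x_j^TAt_j$ over $\St$, we have for every $X\in\St$
\begin{equation}\label{minor}
F_\gamma(X^+)\ge\sum_j\mu_j^2\psi_{\gamma_j}(A^Tx_j^+,t_j)
\ge\sum_j\mu_j^2\psi_{\gamma_j}(A^Tx_j,t_j)\ .
\end{equation}
We claim that for all $\zeta,e\in\R^p$ and $a,\delta\ge0$,
\begin{equation}\label{key}
\psi_a\big(\zeta,S_{a+\delta}(\zeta+e)\big)\ge
\|S_{a+2\delta}(\zeta)\|^2-\|S_\delta(e)\|^2\ .
\end{equation}
Write $\zeta+e=t+u$ with $t=S_{a+\delta}(\zeta+e)$ and $u\in(a+\delta)C$. Write
also $e=r+v$ with $r=S_\delta(e)$ and $v\in\delta C$. Then
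$\zeta=(t-r)+(u-v)$. By \eqref{proj},
$\langle u-v,t\rangle\ge(a+\delta)\Omega(t)-\delta\Omega(t)=a\Omega(t)$. Hence
\[
\psi_a(\zeta,t)\ge2\langle t-r,t\rangle-\|t\|^2=\|t-r\|^2-\|r\|^2\ .
\]
But $u-v\in(a+2\delta)C$, so $\|t-r\|$ is at least the distance from $\zeta$ to
$(a+2\delta)C$. This proves \eqref{key}. The lemma follows from \eqref{minor}
and from \eqref{key} with $a=\gamma_j$, $\zeta=A^Tx_j$ and $e=A^T(w_j-x_j)$.
\cqfd

\subsection{Proof of Proposition \ref{pro:group}}\label{app:group}

The function $\xi\mapsto\|A_i^T\xi\|/\gmax$ is $1$-Lipschitz, and its mean is at
most $\|A_i\|_F/\gmax\le\sqrt d$. So it exceeds $\omega$ with probability at
most $1/(2g)$, and a union bound shows that $\omega$ is admissible. Since
$\omega^2\le2d+4\ln(2g)$, the bound for the first event follows from
\eqref{main1}.

For the second event, apply \eqref{shift} at $X^*$. With probability at least
$P_0$ one has $\|A_i^T(w_j-x_j^*)\|\le\delta$ for all $i$ and $j$. Suppose that
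this holds, fix $j$, and put $\zeta=A^Tx_j^*$ and
$t_j=S_{\gamma_j+\delta}(A^Tw_j)$. If $\|\zeta_i\|\le\gamma_j$, the $i$-th block
of $t_j$ is zero, and we set $e_i=0$. For the other $g_j$ groups we set
$e_i=(S_\delta(A^Tw_j))_i-\zeta_i$, so that $\|e_i\|\le2\delta$. Group
thresholding satisfies $S_{\gamma_j+\delta}=S_{\gamma_j}\circ S_\delta$, and
therefore $t_j=S_{\gamma_j}(\zeta+e)$. Inequality \eqref{key}, used with margin
zero, gives
\[
\psi_{\gamma_j}(\zeta,t_j)\ge\|S_{\gamma_j}(\zeta)\|^2-4\delta^2g_j\ .
\]
As $2\delta=\eps\gmax$, inequality \eqref{minor} proves the claim for $X_0$, and
hence for all the iterates.
\cqfd

\subsection{Proof of Lemma \ref{lem:list} and Theorem \ref{thm:large}}
\label{app:large}

Let $x$ be a unit vector. We build $\alpha$ in two stages, and then count the
possible outcomes.

\medskip
\noindent\textbf{A small subspace.}
Start from the orthogonal projector $P=0$. As long as some group satisfies
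$\|A_i^T(x-Px)\|>\delta$, add the columns of $A_i$ to the range of $P$. If $P'$
is the new projector, then $A_i^T(x-Px)=A_i^T(P'-P)x$, and $\|A_i\|_2\le1$ gives
\[
\|P'x\|^2-\|Px\|^2=\|(P'-P)x\|^2>\delta^2\ .
\]
So there are at most $\delta^{-2}$ steps. Let $V$ be the final range and
$E=V\oplus\R$, so that $\dim E\le1+d\delta^{-2}$. Let $M_i$ be the symmetric
operator on $E$ with quadratic form $(v,s)\mapsto\|A_i^Tv\|^2$. It satisfies
$0\preceq M_i\preceq I$. For the unit vector $y=(Px,\sqrt{1-\|Px\|^2})$, the
number $b_i=(y^TM_iy)^{1/2}$ is within $\delta$ of $\|A_i^Tx\|$.

\medskip
\noindent\textbf{Multiplicative weights.}
For a symmetric operator $H$ on $E$, put
\[
\alpha_i(H)=\Big(\frac{\tr(M_ie^H)}{\tr e^H}\Big)^{1/2}\in[0,1]\ ,\qquad
D(H)=\ln\tr e^H-y^THy\ \ge0\ .
\]
Start from $H=0$, where $D=\ln\dim E$. Suppose that $a=\alpha_i(H)$ satisfies
$|a-b_i|>\delta$ for some $i$. Then $M_i\ne0$, so $a>0$. Let $a'=a\pm\delta$,
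with the sign of $b_i-a$. This number lies strictly between $a$ and $b_i$, so it
is positive. Replace $H$ by $H+\theta M_i$, where $\theta=2\ln(a'/a)$.

By convexity, $e^{\theta M_i}\preceq I+(e^\theta-1)M_i$. We also have
$\theta b_i^2\ge\theta a'^2$ and $\theta\ge2(1-a/a')$. The Golden--Thompson
inequality thus gives
\[
D(H+\theta M_i)-D(H)\le(e^\theta-1)a^2-\theta b_i^2
\le a'^2-a^2-2a'^2(1-a/a')=-\delta^2\ .
\]
After at most $\delta^{-2}\ln\dim E$ steps we have
$|\alpha_i(H)-b_i|\le\delta$ for all $i$, and $\alpha=\alpha(H)$ has the
required accuracy.

\medskip
\noindent\textbf{Counting.}
The vector $\alpha$ depends on $x$ only through the indices chosen in the first
stage and the signed indices chosen in the second. We enumerate all such
sequences, and discard those in which some $\theta$ is undefined. There are at
most $(g+1)^{\delta^{-2}}(2g+1)^{\delta^{-2}\ln(1+d\delta^{-2})}\le(2g+1)^K$ of
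them. This proves Lemma~\ref{lem:list}.

\medskip
\noindent\textbf{The right quadratic form.}
Let $X^*$ maximize $F_{\gamma+\eps}$ over $\St$. By the lemma we may choose
$\alpha^1,\dots,\alpha^m$ so that
\[
l_{ij}\le\|A_i^Tx_j^*\|\le l_{ij}+4\delta\ .
\]
Let $J$ be the set of pairs $(i,j)$ for which $t_{ij}=l_{ij}-\gamma_j$ exceeds
$\delta$. For $(i,j)\in J$, $b\ge0$ and $u=[b-\gamma_j]_+$, the Cauchy--Schwarz
inequality gives
\[
b^2\le(u+\gamma_j)^2\le(t_{ij}+\gamma_j)(u^2/t_{ij}+\gamma_j)\ .
\]
As $\pi_{ij}=t_{ij}/l_{ij}$, this reads $u^2\ge\pi_{ij}b^2-\gamma_jt_{ij}$. Hence
$F_\gamma(X)\ge Q(X)-\sum_J\mu_j^2\gamma_jt_{ij}$ for every $X$. On the other
hand $Q(X^*)\ge\sum_J\mu_j^2t_{ij}l_{ij}$. If $Q(X)\ge(1-\delta)Q(X^*)$, then,
using $l_{ij}\le1$,
\[
F_\gamma(X)\ge\sum_J\mu_j^2t_{ij}(t_{ij}-\delta l_{ij})
\ge\sum_{i,j}\mu_j^2[l_{ij}-\gamma_j-\delta]_+^2
\ge F_{\gamma+5\delta}(X^*)=\Phi(\gamma+\eps)\ .
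\]

\medskip
\noindent\textbf{Maximizing the forms.}
Write $Q(X)=\sum_jx_j^TB_jx_j$ with $B_j\succeq0$. If $Q=0$, any $X$ will do.
Otherwise scale $Q$ so that $\max_j\|B_j\|_2=1$, which implies
$\max_{\St}Q\ge1$. The manifold $\St$ is described by $m(m+1)$ quadratic
inequalities, and we add the strictly convex one $\|X\|_F^2\le m$. Round the
$B_j$ to rational matrices within $\eta$ in spectral norm, and apply Bienstock's
algorithm with accuracy $\eta$. Its output $\tilde X$ satisfies
\[
\|\polar(\tilde X)-\tilde X\|_F\le\|\tilde X^T\tilde X-I_m\|_F\le m\eta\ .
\]
Hence $Q(\polar(\tilde X))\ge\max_{\St}Q-O(m^2\eta)$, and it suffices to take
for $\eta$ a small constant times $\delta/m^2$. We do this for every form and
keep the matrix with the largest $F_\gamma$. This proves
Theorem~\ref{thm:large}.
\cqfd

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We take $c=c_0+3$. Evaluating $F_\gamma$ at an $\eps$-global solution produces a
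number in the interval $[\Phi(\gamma+\eps\gmax),\Phi(\gamma)]$. In each case we
show that any such number solves one of the gap problems of
Section~\ref{app:known}.

The matrices below have rational entries. To center them, replace $A$ by $UA$,
where $U=\frac12[I,I,-I,-I]^T$. This changes neither $\gmax$ nor $\Phi$. Indeed,
the matrices $U^TX$ with $X^TX=I_m$ include $\St$ and lie in its convex hull,
which is the unit ball of $\|\cdot\|_2$, and $F_\gamma$ is convex.

We shall twice use the following remark. If two unit vectors satisfy
$|a^Ta'|\le1/8$, then
\begin{equation}\label{excl}
aa^T+a'a'^T\preceq\tfrac98I=2\big(\tfrac34\big)^2I\ .
\end{equation}

\medskip
\noindent\textbf{The number of components.}
Take an instance of (H1). We may assume that each constraint can be satisfied on
its own. A \emph{link} $\ell$ consists of two constraints, in a fixed order, and
of a variable $v_\ell$ that they share. Each constraint belongs to at most
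$2(\Delta-1)$ links. Introduce orthonormal vectors $e_r$ for the constraints
$r$, $e_\ell$ for the links, and $e_{\ell,s}$ for the links and the letters $s$.
Fix an integer $R$ with $R^2\ge32\Delta$. For each constraint $r$ and each
assignment $b$ of its two variables that satisfies it, $A$ has the column
\[
a_{r,b}=\frac1R\Big(e_r+\sum_{\ell\ni r}\big(e_\ell\pm e_{\ell,b(v_\ell)}\big)
+f_{r,b}\Big)\ .
\]
The sign is $+$ for the first constraint of $\ell$ and $-$ for the second. The
vector $f_{r,b}$ is a sum of new basis vectors, used in this column only, which
brings the number of terms to $R^2$.

The columns are unit vectors, so $\gmax=1$. Two columns are orthogonal exactly
when they belong to different constraints and agree on the shared variables. The
scalar product of any two other distinct columns lies between $R^{-2}$ and
$4\Delta/R^2\le1/8$. We take $m$ components and $\gamma_j=3/4$.

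If the system is satisfiable, $A$ has $m$ orthonormal columns, and
\[
\Phi(\gamma+\eps)\ge m[1/4-\eps]_+^2\ge\frac m{16}(1-8\eps)\ .
\]
Suppose instead that every assignment violates at least $\kappa m$ constraints.
Given $X\in\St$, let $y_j$ be a column that maximizes $|y_j^Tx_j|$. By
\eqref{excl} no other column passes the threshold for $x_j$, so
$F_\gamma(X)\le\frac1{16}\sum_j|y_j^Tx_j|$. Choose a maximal family of disjoint
pairs $\{j,k\}$ with $y_j^Ty_k\ne0$. The remaining $y_j$ are mutually
orthogonal, so they come from distinct constraints that a single assignment
satisfies. The family therefore has at least $\kappa m/2$ pairs. For each of
them $\rho=y_j^Ty_k\ge R^{-2}$, and the singular values of $[y_j\ y_k]$ are
$\sqrt{1\pm\rho}$. As $x_j$ and $x_k$ are orthonormal,
\[
|y_j^Tx_j|+|y_k^Tx_k|\le\sqrt{1+\rho}+\sqrt{1-\rho}\le2-\rho^2/4\ .
\]
Hence $\Phi(\gamma)\le\frac m{16}(1-\kappa R^{-4}/8)$.

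The two cases are separated for $\eps_0=\kappa R^{-4}/128$. Since
$L\le(mq)^{O(1)}\le q^{O(\ln m)}$, the running time of part 1 would contradict
(H1).

\medskip
\noindent\textbf{The size of the groups.}
We use blocks of square-root size, as in \cite{AIM}, and encode them by
fingerprints, as in \cite{BCWW}. Take an instance of (H2). Let
$s=\lceil\sqrt{3\nu}\,\rceil$, and arrange the variables in $s$ blocks of size
$s$, adding dummy ones if necessary. Let $q$ be a power of $4$ with
$8s\le q<32s$. For $b\in\{0,1\}^s$, let $P_b$ be the polynomial over
$\mathbb F_q$ of degree less than $s$ with coefficients $b$, and put
\[
\phi_b=q^{-1/2}\sum_{u\in\mathbb F_q}e_{u,P_b(u)}\in\R^{q^2}\ .
\]
These are unit vectors, and $0\le\phi_b^T\phi_{b'}\le s/q\le1/8$ for $b\ne b'$.

Each clause meets at most three blocks. For each clause, and each assignment
$(b_r)$ of the blocks it meets that satisfies it, we create the group
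\[
A_i=B_1\otimes\dots\otimes B_s\ ,\qquad
B_r=\begin{cases}\phi_{b_r}&\text{if the clause meets block }r\ ,\\
I_{q^2}&\text{otherwise.}\end{cases}
\]
Each $A_i$ has orthonormal columns, so $\gmax=1$. We have $n=q^{2s}$ and
$g\le\nu8^s$, and both $\ln d$ and $\ln L$ are $\Theta(\sqrt\nu\ln\nu)$. We take
$m=1$ and $\gamma=3/4$.

If $(b_1,\dots,b_s)$ satisfies the formula, then
$x=\phi_{b_1}\otimes\dots\otimes\phi_{b_s}$ has $\|A_i^Tx\|=1$ for one group of
each clause. So $\Phi(\gamma+\eps)\ge\nu(1-8\eps)/16$.

Now let $x$ be any unit vector. Suppose that two groups $i,i'$ give different
values $b,b'$ to a block $r$. Then $A_iA_i^T+A_{i'}A_{i'}^T$ is dominated by the
operator $\phi_b\phi_b^T+\phi_{b'}\phi_{b'}^T$ acting on the $r$-th factor. By
\eqref{excl}, the two groups cannot both pass the threshold. The groups that do
pass it are therefore restrictions of a single assignment, and they belong to
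distinct clauses that this assignment satisfies. Each contributes at most
$1/16$. In the second case of (H2) we thus have
$\Phi(\gamma)\le\nu(1-\kappa)/16$.

The two cases are separated, because $8\eps_0<\kappa$. The running time of
part 2 would be $2^{O(\nu/\ln^{c-2}\nu)}$, which contradicts (H2).

\medskip
\noindent\textbf{The tolerance.}
Take a graph as in (H3), with adjacency matrix $\Gamma$ and independence number
$\alpha\ge\nu/4$. To each vertex $v$ we associate a vector $b_v$ with exactly
three nonzero entries, equal to $\pm1/2$. There is one coordinate for each edge,
with opposite signs at its two ends, and vertices of degree less than $3$
receive coordinates of their own. The matrix $B$ with columns $b_v$ satisfies
\[
I-B^TB=\tfrac14(I+\Gamma)\ .
\]
Let $\tau$ be the largest number of the form $1/(2k^2)$, with $k$ an integer,
such that $12\tau^2\nu\le\kappa/27$. Thus $\tau=\Theta(\nu^{-1/2})$.

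Write $x=(x_0,\xi)$, where $x_0\in\R$ and $\xi$ lies in the space of the $b_v$.
The data consist of one group with $A_0^Tx=2x_0$ and, for each vertex $v$, of
two copies of the group defined by
\[
A_v^Tx=\Big(x_0+b_v^T\xi\ ,\ \ \xi-\tfrac23(b_v^T\xi)b_v\ ,\ \
\sqrt{2\tau}\,x\Big)\ .
\]
As $\|b_v\|^2=3/4$, we find for unit $x$ that
\[
\|A_v^Tx\|^2=1+2(\tau+x_0b_v^T\xi)\ .
\]
So $\gmax=2$. We take $m=1$, $\gamma=1$ and $\eps=\kappa\tau/12$, and we put
$\delta=\eps\gmax=\kappa\tau/6$. Then $d=O(\nu)=O(\eps^{-2})$ and
$L=\nu^{O(1)}$.

\emph{Upper bound.} Let $x$ be a unit vector, $y=x_0\xi$ and
$t_v=[\tau+b_v^Ty]_+$. Since $\sqrt{1+2u}\le1+u$, we have
$[\|A_v^Tx\|-1]_+\le t_v$. Next,
\[
[2|x_0|-1]_+^2\le1-2x_0^2(1-x_0^2)=1-2\|y\|^2\ .
\]
This is clear for $|x_0|\le1/2$, and otherwise follows from
$|x_0|(1+|x_0|)\le2$. Hence $F_\gamma(x)\le1+2(\|t\|^2-\|y\|^2)$. Put
$T=\sum_vt_v$, so that $\|t\|^2=\tau T+y^TBt$. The Motzkin--Straus inequality
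gives
\[
\begin{split}
\|t\|^2-\|y\|^2&=2\tau T+2y^TBt-\|t\|^2-\|y\|^2
\le2\tau T-t^T(I-B^TB)t\\
&\le2\tau T-\frac{T^2}{4\alpha}\le4\tau^2\alpha\ .
\end{split}
\]
Therefore
\begin{equation}\label{up}
\Phi(\gamma)\le1+8\tau^2\alpha\ .
\end{equation}

\emph{Lower bound.} Let $J$ be a maximum independent set. Take
$\xi=4\tau\sum_{v\in J}b_v$, so that $s=\|\xi\|^2=12\tau^2\alpha\le\kappa/27$,
and take $x_0=\sqrt{1-s}\ge1-s/2-s^2/2\ge1-s$. We use the inequality
$[z]_+^2\ge2az-a^2$, valid for $a\ge0$. With $a=1$ it gives
\[
[2x_0-1-\delta]_+^2\ge1-2s-2s^2-2\delta\ .
\]
For $v\in J$ we have $b_v^T\xi=3\tau$, so $u=\tau+x_0b_v^T\xi$ lies in
$[4\tau-3\tau s,4\tau]$. Since $\sqrt{1+2u}\ge1+u-u^2/2$, the choice $a=4\tau$
gives
\[
[\|A_v^Tx\|-1-\delta]_+^2\ge16\tau^2-8\tau(3\tau s+8\tau^2+\delta)\ .
\]
Adding the first bound and $2\alpha$ times the second, we obtain
\[
\Phi(\gamma+\delta)\ge1+8\tau^2\alpha\,(1-9s-16\tau-2\delta/\tau)-2\delta\ .
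\]
Here $9s\le\kappa/3$ and $2\delta/\tau=\kappa/3$. As $\nu\to\infty$, both $\tau$
and $\delta$ tend to $0$, while $\tau^2\alpha$ stays bounded away from $0$. So,
for large $\nu$,
\begin{equation}\label{low}
\Phi(\gamma+\delta)\ge1+8\tau^2\alpha\,(1-3\kappa/4)\ .
\end{equation}
By \eqref{up} and \eqref{low}, the value of an $\eps$-global solution determines
$\alpha$ within a factor $1-\kappa$. The running time of part 3 would be
$2^{O(\nu/\ln^{c-1}\nu)}$, which contradicts (H3).
\cqfd

\end{document}
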